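# Extrapolating the System-Dynamics Matrix: A Square-Root Law for Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical system of finite linear dimension is determined by its predictions for short tests, and a linear predictive state representation (PSR) computes all other predictions from them. We determine how much this extrapolation can magnify an error. Suppose two systems have linear dimension at most $k$, where $k\ge10$, and are within $\varepsilon\le1/2$ in total variation for $L\ge4k$ steps under every policy. After $s\le L$ further steps, their worst-case distance is $\varepsilon e^{\Theta(E)}$ up to factors polynomial in $k$, where
$$E=\min\Big\{\Lambda,\ \frac{k\Lambda}{L}+\sqrt{\frac{k\Lambda s}{L}}\Big\},\qquad \Lambda=\min\{k,\log(1/\varepsilon)\}.$$
The upper bound needs no conditioning, mixing or observability assumption, and the lower bound uses uncontrolled systems with two observations. In the same range, the law with $\Lambda=k$ gives the worst-case prediction weights of the best PSR or interpretable observable operator model built from tests of length at most $L$. It also gives the minimax error of extrapolating a binary uncontrolled system from samples, up to a further factor $\sqrt{\log L}$.

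## 1 Introduction

Models of dynamical systems are often fitted to short experiments and then used to predict longer ones. Linear PSRs (Littman, Sutton, & Singh, 2001) and observable operator models, or OOMs (Jaeger, 2000), make this step explicit. Singh, James, and Rudary (2004) derived PSRs from the *system-dynamics matrix*, whose rank $k$ they called the *linear dimension* of the system. In their theory, any $k$ independent columns supply *core tests*, and the prediction for every other test is a fixed linear combination of the core predictions. The theory does not say how large the weights are, or what becomes of a small error in the short predictions. Recent learning guarantees for PSRs control such quantities by assumption (Liu, Netrapalli, Szepesvári, & Jin, 2023; Zhan, Uehara, Sun, & Lee, 2023).

Much more is known when the dynamics consist of a single linear operator. Turán's (1984) inequalities bound the extrapolation of a sum of $k$ exponentials by a factor exponential in $k$. Sekhari, Dann, Mohri, Mansour, and Sridharan (2021) proved a bound of this kind for scalar recurrences and applied it to reinforcement learning, and Ostrovskii (2024) bounds one-step prediction filters for such recurrences. Near the end of the observed range, the exponent is much smaller than $k$. A polynomial of degree $k$ bounded on $[0,L]$ grows by at most $e^{O(k\sqrt{s/L})}$ at $L+s$, and Zhang (2026) recently proved a bound of this Chebyshev type for sums of $k$ pure frequencies. Observing a polynomial only at the integers introduces an exponent $k^2/L$ (Coppersmith & Rivlin, 1992; Erdélyi, 2014).

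A PSR has one operator for each action-observation pair. These operators need not commute, and a policy chooses its actions adaptively. To our knowledge, no square-root bound was known in this setting.

In this paper we prove one and give an example showing that it is tight. Throughout, $1\le s\le L$ are integers and
$$E(\Lambda)=\min\Big\{\Lambda,\ \frac{k\Lambda}{L}+\sqrt{\frac{k\Lambda s}{L}}\Big\}.\qquad(1)$$
For $k\ge10$ and $L\ge4k$, an error $\varepsilon\le1/2$ at horizon $L$ is magnified in the worst case by $e^{\Theta(E(\Lambda))}$ at horizon $L+s$, where $\Lambda=\min\{k,\log(1/\varepsilon)\}$ (Theorems 6 and 8). With the best core tests of length at most $L$, tests of length up to $L+s$ have worst-case weights
$$\exp\Theta\big(k^2/L+k\sqrt{s/L}\big)$$
(Theorem 5 and Corollary 9). Both statements ignore factors polynomial in $k$, and the constants in the upper and lower exponents do not match.

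The square root is the main point. Two simpler estimates for the weights appear along the way, with exponents of order $k$ and $k^2s/L$. At $L=k^2$ and $s=k$ both give $e^{O(k)}$, while the correct answer is $e^{\Theta(\sqrt k)}$. Finally, we carry the law over to interpretable OOMs and to learning from samples.

## 2 Prediction Bodies

Actions and observations come from finite sets. A *test* is a nonempty sequence $t=a^1o^1\cdots a^no^n$, and $p(t|h)$ is the probability of its observations when its actions are taken after history $h$. The system-dynamics matrix $\mathcal D$ has entries $p(t|h)$, with a row for each history of positive probability. Write $\mathcal D(t)$ for a column and $V$ for the column space. Core tests $Q$ index a basis of $V$, and the *weight vector* $m_t$ is defined by $\mathcal D(t)=\mathcal D(Q)m_t$. An uncontrolled system has one action.

The all-ones column $\mathbf 1=\sum_o\mathcal D(ao)$ lies in $V$. Define $(M_{ao}x)(h)=p(ao|h)\,x(hao)$, read as zero when $p(ao|h)=0$. Then $M_{ao}\mathcal D(t)=\mathcal D(aot)$, so $M_{ao}$ is a linear operator on $V$.

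We will study the convex sets that short experiments generate in $V$. A *body* is a nonempty compact convex set symmetric about the origin. It is *full* if it has an interior point, and a full body $X$ is the unit ball of a norm $\|\cdot\|_X$. Sums of bodies are Minkowski sums. A map $\Phi$ from bodies to bodies is *sublinear* if it preserves inclusion and
$$\Phi(\lambda B)=\lambda\Phi(B)\ \ (\lambda\ge0),\qquad \Phi(B+B')\subseteq\Phi(B)+\Phi(B').$$
Compositions and positive multiples of sublinear maps are sublinear. An *orbit* is a sequence of bodies $K_1\subseteq K_2\subseteq\cdots$ with bounded union such that $K_{n+1}=\Phi(K_n)$ for a sublinear $\Phi$. Its *dimension* is that of its linear span.

A system has two natural orbits.

- The *test bodies* are $K_n=\operatorname{conv}\{\pm\mathcal D(t):|t|\le n\}$. They form an orbit of $\Phi(B)=\operatorname{conv}\big(B\cup\bigcup_{a,o}M_{ao}B\big)$.
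- The *policy body* $A_n$ is the convex hull of all sums $\sum_t\pm\mathcal D(t)$, where $t$ ranges over the length-$n$ tests consistent with one deterministic history-dependent policy. These bodies increase because $\mathcal D(t)=\sum_o\mathcal D(tao)$. Splitting a policy at its first step shows that they form an orbit of $\Phi(B)=\operatorname{conv}\big(B\cup\bigcup_a\sum_oM_{ao}B\big)$.

Both orbits are bounded, because all their vectors have entries in $[-1,1]$.

We always work in the span of an orbit. Each body there lies in a multiple of some $K_n$, so its image under $\Phi$ stays in the span. Applying $\Phi^i$ shows that inclusions propagate forward:
$$K_m\subseteq WK_n\quad\Longrightarrow\quad K_{m+i}\subseteq WK_{n+i}\quad(i\ge0).\qquad(2)$$
Let $K_\infty$ be the closure of $\bigcup_nK_n$. For each $\eta>0$, compactness gives $K_\infty\subseteq(1+\eta)K_n$ for some $n$. Hence $\Phi(K_\infty)\subseteq(1+\eta)K_\infty$ for all $\eta>0$, and so
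$$\Phi(K_\infty)\subseteq K_\infty.\qquad(3)$$

Below, $C\ge1$ denotes an absolute constant that may change between occurrences.

## 3 The Growth of an Orbit

How much larger than $K_L$ can $K_{L+s}$ be? We first show that a contraction can postpone its decay only for as long as it has new directions to use. We then show that new directions cost volume.

### 3.1 Comparing Two Norms

Bochi (2003) and Breuillard (2021) bound the norms of long matrix products in terms of the joint spectral radius, with lengths that depend on the dimension. We need a relative bound, in which the dimension is replaced by the number of directions where two norms differ greatly. The proof uses Peetre's $K$-functional (see Bergh & Löfström, 1976).

**Lemma 1** *There is an absolute constant $\beta\ge16$ with the following property. Let $X\subseteq Y$ be full bodies, and let $\Psi$ be sublinear with $\Psi(X)\subseteq X$ and $\Psi(Y)\subseteq\beta^{-1}Y$. Suppose a linear map $\Pi$ of rank $r$ satisfies $(I-\Pi)Y\subseteq\lambda X$, where $\lambda\ge1$. Then $\Psi^n(X)\subseteq8^{-n}X$ for every integer $n\ge\max\{1,2r,\log_2\lambda\}$.*

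**Proof** Take $\beta=16^g$, with a positive integer $g$ to be chosen at the end. For $j\in\mathbb Z$ define the norm
$$N_j(x)=\min\{\|y\|_X+16^j\|z\|_Y:\ x=y+z\}.$$
We have $N_j\le N_{j+1}\le16N_j$. Also $N_j=16^j\|\cdot\|_Y$ for $j\le0$, and $N_j=\|\cdot\|_X$ for all large $j$. The unit ball $B_j$ of $N_j$ satisfies $B_j\subseteq X+16^{-j}Y\subseteq2B_j$, so
$$\Psi(B_{j-g})\subseteq2B_j.\qquad(4)$$
Put
$$\kappa_j=\max\{N_j(x):x\in X\cap16^{-j}Y\}\in(0,1].$$

*Few of the $\kappa_j$ are large.* Let $x_j$ attain this maximum, and let $f_j$ be a linear functional with $|f_j|\le N_j$ and $f_j(x_j)=\kappa_j$. Define
$$G_{ij}=4^{j-i}f_i(x_j),\qquad H_{ij}=4^{j-i}f_i\big((I-\Pi)x_j\big).$$
Since $N_i(x_j)\le\min\{1,16^{i-j}\}$, we have $|G_{ij}|\le4^{-|i-j|}$. The hypothesis on $\Pi$ gives $|H_{ij}|\le\lambda4^{-i-j}$. Every finite submatrix of $G-H$ has rank at most $r$.

Let $j_0$ be the least integer with $16^{j_0}\ge1000\lambda$, and take a finite principal submatrix with indices at least $j_0$. The absolute row sums of $G$ are at most $5/3$ and those of $H$ are at most $1/750$. Thus $G-H$ has at most $r$ nonzero eigenvalues, each of modulus less than 2. The trace of $H$ is at most 1, so
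$$\sum_{j\ge j_0}\kappa_j\le2r+1.\qquad(5)$$
Let $J=\{j\ge j_0:\kappa_j\ge1/100\}$. On a subset of $J$ whose members are at least 4 apart, $G-H$ is strictly diagonally dominant, because $2/255+1/750<1/100$. Such a subset has at most $r$ members. Hence $J$ is covered by at most $r$ blocks of four consecutive integers.

*A new norm.* Extend each block by $g-1$ integers to the left. Let $S$ consist of the extended blocks and all $j<j_0$. Set $u_j=3$ for $j\in S$, and $u_j=300\kappa_j<3$ otherwise. Put
$$\theta_j=\sup_{i\ge j}2^{j-i}u_i .$$
Then $0<\theta_j\le3$, $\theta_{j+1}\le2\theta_j$, and $\theta_j=3$ on $S$. Each extended block contributes at most 3 to $\sum_{j\notin S}\theta_j$, so by (5) this sum is at most $600(2r+1)+3r$.

Define $\omega_j$ for $j\in\mathbb Z$ by $\omega_0=1$ and $\omega_j=(1+\theta_j)\omega_{j-1}$. Its limit satisfies
$$\omega_\infty\le4^{j_0+r(g+3)}e^{1203r+600}\le(2^{r+1}\lambda)^{C_0}4^{gr},\qquad(6)$$
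where $C_0$ is an absolute integer independent of $g$. Consider the norm
$$\|x\|_Z=\max_jN_j(x)/\omega_j .$$
The ratio equals $4^j\|x\|_Y$ for $j\le0$ and is nonincreasing for large $j$. So the maximum is attained at some $j\ge0$, and the unit ball satisfies $X\subseteq Z\subseteq\omega_\infty X$.

*Where the maximum is attained.* Fix $x\ne0$ and a maximizing $j$. Let $x=y+z$ be optimal for $N_{j-1}$, and let $x=y'+z'$ be optimal for $N_{j+1}$. Comparing the two optimality inequalities gives $\|z'\|_Y\le\|z\|_Y$ and $\|y\|_X\le\|y'\|_X$.

The vector $x'=y'-y=z-z'$ therefore has $\|x'\|_X\le32N_j(x)$ and $16^j\|x'\|_Y\le32N_j(x)$. It follows that $N_j(x')\le32\kappa_jN_j(x)$. Since $x=y+z'+x'$ and $16^j=(16\cdot16^{j-1}+16^{j+1})/17$,
$$(1-32\kappa_j)N_j(x)\le\|y\|_X+16^j\|z'\|_Y\le\frac{16N_{j-1}(x)+N_{j+1}(x)}{17}.$$
Maximality of $j$ gives
$$N_{j-1}(x)\le\frac{N_j(x)}{1+\theta_j}\le(1-\theta_j/4)N_j(x),\qquad N_{j+1}(x)\le(1+2\theta_j)N_j(x).$$
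Substituting yields $\theta_j\le272\kappa_j$. But $\theta_j\ge300\kappa_j$ whenever $j\ge j_0$ and $j\notin J$. Thus $j<j_0$ or $j\in J$. In either case $j-g+1,\dots,j$ all lie in $S$, so $\omega_j=4^g\omega_{j-g}$.

*Contraction.* By (4), $\Psi(Z)\subseteq2\omega_{j-g}B_j$ for all $j$. Applying this to each point of $\Psi(Z)$ at its maximizing index gives $\Psi(Z)\subseteq2\cdot4^{-g}Z$. By (6),
$$\Psi^n(X)\subseteq(2^{r+1}\lambda)^{C_0}\,2^n\,4^{-g(n-r)}X.$$
For $n$ as in the statement, the factor is at most $2^{(3C_0+1-g)n}$. Take $g=3C_0+4$. □

### 3.2 Discounted Bodies

Fix an orbit of dimension at most $k$. In the spirit of Rota and Strang (1960), define for integers $\ell,w\ge1$
$$X_{\ell,w}=\sum_{i\ge0}\beta^{-i}K_{\ell+wi}.$$
This is a full body that contains each of its terms. The terms with $i\ge m$ sum to a subset of $2\beta^{-m}K_\infty$. Applying $\Phi^w$ to the first $m$ terms and to this remainder, using (3), and letting $m\to\infty$ gives
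$$\Phi^w(X_{\ell,w})\subseteq\beta X_{\ell,w}.\qquad(7)$$
For any bodies, $X\subseteq B+\frac12X$ implies $X\subseteq2B$, as support functions show. Since $2\sum_i\beta^{-i}\le3$,
$$\sum_{i\ge m}\beta^{-i}K_{\ell+wi}\subseteq\tfrac12X_{\ell,w}\quad\Longrightarrow\quad X_{\ell,w}\subseteq3K_{\ell+w(m-1)}.\qquad(8)$$

We start with a coarse estimate.

**Lemma 2** *For all $\ell,w\ge1$ we have $X_{\ell,w}\subseteq3K_{\ell+w(2k-1)}$. For $n\ge2k$, the body $K_n$ is full and $K_{2n}\subseteq3\beta^{8k}K_n$.*

**Proof** By (3) and (7), Lemma 1 applies with $\Psi=\beta^{-1}\Phi^w$, $X=X_{\ell,w}$, $Y=2K_\infty$, $\Pi=I$ and $\lambda=1$. The $i$th term of $X$ is $\Psi^i(K_\ell)$, which lies in $8^{-i}X$ for $i\ge2k$. Now (8) gives the first claim.

For the second, take $\ell=1$ and $w=\lfloor n/2k\rfloor\ge n/4k$. Then $X_{1,w}\subseteq3K_n$ and $K_{2n}\subseteq K_{1+8kw}\subseteq\beta^{8k}X_{1,w}$. □

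### 3.3 The Square-Root Law

For a full body $B$, let $v(B)$ be the logarithm of the largest absolute determinant of a basis drawn from $B$. A maximizing basis is a barycentric spanner (Awerbuch & Kleinberg, 2008). The next lemma uses the maximal-minor argument of Goreinov and Tyrtyshnikov (2001).

**Lemma 3** *Let $B\subseteq B'$ be full bodies in dimension at most $k$, with $v(B')-v(B)\le u^2$ and $u>0$. Then some linear map $\Pi$ of rank at most $u$ satisfies $(I-\Pi)B'\subseteq ke^uB$.*

**Proof** Use coordinates in a basis attaining $v(B)$. Every minor of a matrix with columns in $B'$ is at most $e^{u^2}$ in absolute value, because it can be completed to a full determinant with basis vectors.

Among all such minors of all sizes $r\ge0$, choose one maximizing $|\text{minor}|\,e^{-ur}$, where the empty minor equals 1. The maximum is at least 1, so $r\le u$. Let $\Pi y$ be the combination of the $r$ chosen columns that agrees with $y$ in the $r$ chosen rows.

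For $y\in B'$, each remaining coordinate of $y-\Pi y$ is, up to sign, a minor of size $r+1$ divided by the chosen minor. It is therefore at most $e^u$ in absolute value. The basis vectors lie in $B$, so $y-\Pi y\in ke^uB$. □

We can now turn any bound on doubling the horizon into a much better bound on extending it slightly.

**Theorem 4** *Suppose an orbit has dimension at most $k$, and $\Lambda>0$ satisfies $K_{2n}\subseteq e^\Lambda K_n$ for all $n\ge2k$. Then for $L\ge2k$ and $1\le s\le L$,*
$$K_{L+s}\subseteq(2k)^Ce^{CE(\Lambda)}K_L .$$

**Proof** Put $\mu=k\Lambda/L$. We already have $K_{L+s}\subseteq e^\Lambda K_L$, so it suffices to prove the bound with $\mu+\sqrt{\mu s}$ in place of $E(\Lambda)$. If $L<8k$ or $s>L\Lambda/k$, then $\mu+\sqrt{\mu s}\ge\Lambda/8$ and we are done. Assume that $L\ge8k$ and $s\le L\Lambda/k$.

*Choosing a starting length.* Let $n=\lfloor L/4\rfloor$, so that $n\ge2k$ and $n\ge L/8$. By (2), $K_{n+jn}\subseteq e^{j\Lambda}K_n$. Hence for $m\ge2n$,
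$$v(K_m)-v(K_n)\le k\Lambda\lceil(m-n)/n\rceil\le16\mu(m-n).$$
Choose $\ell\ge n$ maximizing $v(K_\ell)-17\mu\ell$. Then $\ell<2n\le L/2$, and
$$v(K_{\ell+m})-v(K_\ell)\le17\mu m\qquad\text{for all }m\ge0.\qquad(9)$$
Cramer's rule would now give exponent $17\mu s$. To do better, we use (9) at all scales.

*Comparing two discount rates.* Write $X_w=X_{\ell,w}$. Let $\tau(w)$ be the least positive integer with $X_w\subseteq3K_{\ell+w\tau(w)}$. By Lemma 2, $\tau(w)\le2k$.

Put $u=\sqrt{34\mu w\,\tau(2w)}$. By (9), Lemma 3 applies to $K_\ell\subseteq K_{\ell+2w\tau(2w)}$. It gives a map $\Pi$ of rank at most $u$ with
$$(I-\Pi)X_{2w}\subseteq3ke^uK_\ell\subseteq3ke^uX_w.$$
Also $X_w\subseteq X_{2w}$, term by term. By (7), the map $\Psi=\beta^{-2}\Phi^{2w}$ satisfies $\Psi(X_w)\subseteq X_w$ and $\Psi(X_{2w})\subseteq\beta^{-1}X_{2w}$. Lemma 1 therefore gives
$$\Psi^j(X_w)\subseteq8^{-j}X_w\qquad\text{for }j\ge m:=\lceil2u+\log_2(3k)\rceil .$$
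Terms $2j$ and $2j+1$ of $X_w$ are the images under $\Psi^j$ of terms 0 and 1. The terms from $2m$ onward thus sum to a subset of $\frac12X_w$. By (8) and the inequality of arithmetic and geometric means,
$$\tau(w)\le4u+2\log_2(6k)\le\tfrac14\tau(2w)+544\mu w+2\log_2(6k).$$
This holds for every $w$, and $\tau$ is bounded. Iterating it gives
$$\tau(w)\le1088\mu w+3\log_2(6k).\qquad(10)$$

*Choosing the discount rate.* Take $w=\lceil\frac18\sqrt{s/\mu}\,\rceil$. Our assumptions give $w\le\lceil L/8k\rceil\le L/4k$, so $L':=\ell+w\tau(w)\le L$. Since $X_w$ contains each of its terms,
$$K_{L'+s}\subseteq\beta^{\tau(w)+\lceil s/w\rceil}X_w\subseteq3\beta^{\tau(w)+\lceil s/w\rceil}K_{L'}.$$
By (10), the exponent is at most $C(\mu+\sqrt{\mu s}+\log2k)$. Finally, (2) carries the inclusion from $L'$ to $L$. □

## 4 Predictive State Representations

We first apply Theorem 4 to the test bodies.

**Theorem 5** *Let a system have linear dimension at most $k$, and let $L\ge2k$. There is one set of core tests, each of length at most $L$, such that for every $1\le s\le L$ and every test $t$ of length at most $L+s$,*
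$$\|m_t\|_\infty\le(2k)^C\exp\Big(C\big(k^2/L+k\sqrt{s/L}\big)\Big).$$

**Proof** By Lemma 2, the columns of the tests of length at most $L$ span $V$. Choose among them a basis of largest absolute determinant. By Cramer's rule, each of these columns has coordinates in $[-1,1]$, and hence so does every point of $K_L$. Lemma 2 allows $\Lambda=Ck$ in Theorem 4, and $\mathcal D(t)\in K_{L+s}$. □

In practice the weights are not known exactly either, so we should compare two whole systems. For systems with the same actions and observations, let $\Delta_n$ be the largest total variation distance, over all policies, between their distributions on the first $n$ steps. Randomized policies are mixtures of deterministic ones and do not change this maximum.

**Theorem 6** *Let two systems have linear dimension at most $k$. Let $L\ge4k$, $1\le s\le L$, $0<\varepsilon\le1/2$ and $\Lambda=\min\{k,\log(1/\varepsilon)\}$. If $\Delta_L\le\varepsilon$, then*
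$$\Delta_{L+s}\le(2k)^Ce^{CE(\Lambda)}\,\varepsilon .$$

**Proof** Stack the two system-dynamics matrices. The stacked columns span a space of dimension at most $2k$, and each $M_{ao}$ acts on the two halves separately. Form the policy bodies $A_n$ and their map $\Phi$ from these columns.

Let $\alpha$ be the linear functional that takes the difference of the entries at the two empty histories. Its maximum on $A_n$ is $2\Delta_n$, and its maximum on $A_\infty$ is at most 2.

Because $B\subseteq\Phi(B)$ for every body $B$, we can start another increasing sequence at $K_1=A_1+\varepsilon A_\infty$, with $K_{n+1}=\Phi(K_n)$. Sublinearity and (3) give
$$A_n\cup\varepsilon A_\infty\subseteq K_n\subseteq A_n+\varepsilon A_\infty .$$
Thus the sequence is an orbit, and $K_{2n}\subseteq(1+\varepsilon)A_\infty\subseteq\varepsilon^{-2}K_n$. Together with Lemma 2, this gives $K_{2n}\subseteq e^{C\Lambda}K_n$ for $n\ge4k$. Theorem 4, in dimension at most $2k$, now yields
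$$A_{L+s}\subseteq K_{L+s}\subseteq(2k)^Ce^{CE(\Lambda)}(A_L+\varepsilon A_\infty).$$
Maximizing $\alpha$ on both sides proves the claim. □

A POMDP with $k$ states has linear dimension at most $k$ (Singh et al., 2004, Theorem 2), so both theorems apply to all such POMDPs and HMMs.

## 5 Systems That Attain the Bound

Can the exponent be reduced further? We show that it cannot, apart from its constant. Like Jaeger's (2000) probability clock, our example emits a run of zeros whose length has an oscillating distribution. The oscillation is a Chebyshev window (Dolph, 1946), which is small during the first $L$ steps and large just afterward. For very small $s$ we also place zeros at consecutive integers, as in the polynomial constructions of Borwein, Erdélyi, and Kós (1999).

In this section, $c=10^{-4}$, $k\ge10$, $L\ge4k$ and $1\le s\le L$. Put $d=\lfloor k/2\rfloor-2$, so that $k/4\le d\le k/2$.

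**Lemma 7** *For $0<\Lambda\le k$, there are $N\ge L$ and a real trigonometric polynomial $F(x)$ of degree at most $d$ in $\pi x/N$ such that:*

1. *$|F(x)|\le e^\Lambda$ for all real $x$;*
2. *$|F(j)|\le1$ for integers $0\le j\le L$, and $|F(j+1)-F(j)|\le2k^2/L$ for integers $0\le j<L$;*
3. *$F(L+s)\ge\frac12e^{cE(\Lambda)}$.*

**Proof** Let $T_r$ be the Chebyshev polynomial of degree $r$. We use the standard bounds $|T_r|\le1$ and $|T_r'|\le r^2$ on $[-1,1]$, and $1+r^2z\le T_r(1+z)\le e^{r\sqrt{2z}}$ for $z\ge0$. We also use $T_r(1+z)\ge\frac12e^{r\sqrt z}$ for $0\le z\le1$.

Put $\mu=k\Lambda/L$, $b=\Lambda L/(3k)$ and $N=L+b\le4L/3$. Let $z_0=\sin^2(\pi b/2N)\le1/2$, and define
$$y(x)=1+\frac{2\big(z_0-\cos^2(\pi x/2N)\big)}{1-z_0}.$$
This has degree one in $\pi x/N$. It satisfies $y(L)=1$, $|y|\le1$ on $[-L,L]$, and $|y'|\le2\pi/L$. Everywhere we have $-1\le y\le1+\pi^2b^2/L^2$, so
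$$|T_r(y(x))|\le e^{\sqrt2\pi rb/L}\le e^{\Lambda r/d}.\qquad(11)$$
For $0\le u\le b$, the inequality $\sin(\pi z/2)\ge z$ on $[0,1]$ gives
$$y(L+u)\ge1+2\sin\frac{\pi u}{2N}\sin\frac{\pi(2b-u)}{2N}\ge1+\frac{ub}{L^2}.\qquad(12)$$

Suppose first that $s>\mu$. Put $u=\min\{s,b\}$ and $F(x)=T_d(y(x-s+u))$. Property 1 is (11). For $x\in[0,L]$, the argument of $y$ lies in $[-L,L]$, so $|F|\le1$ and $|F'|\le2\pi d^2/L\le2k^2/L$ there. By (12), $F(L+s)\ge\frac12e^{d\sqrt{ub}/L}$. Property 3 follows from
$$d\sqrt{ub}/L\ge\min\{\sqrt{\mu s},\Lambda\}/12\ge E(\Lambda)/24.$$

Now suppose that $s\le\mu$, so that $E(\Lambda)\le2\mu$. Put $m=\lfloor\mu/2400\rfloor$, and note that $2^m\ge\frac12e^{cE(\Lambda)}$. If $m=0$, take $F=1$. Otherwise put $r=\lfloor d/m\rfloor$. Since $m\le\mu\le k/4\le d$, we have $r\ge k/(8m)$. Take
$$F(x)=\prod_{i=0}^{m-1}\frac{T_r(y(x+i))-1}{2}.$$
Its degree is at most $d$, and (11) gives property 1.

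At an integer $j\in[0,L]$, either some $j+i$ equals $L$ and that factor vanishes, or every $j+i$ lies in $[0,L]$. Thus $|F(j)|\le1$. The bound on differences follows because $k^2/L\ge\mu\ge s\ge1$.

Finally, $s+m\le2\mu\le\Lambda/2\le b$, so (12) applies to every factor of $F(L+s)$. It gives
$$F(L+s)\ge m!\Big(\frac{r^2b}{2L^2}\Big)^m\ge\Big(\frac{\mu}{384\,e\,m}\Big)^m\ge2^m.\qquad\square$$

**Theorem 8** *Let $k\ge10$, $L\ge4k$, $1\le s\le L$, $0<\varepsilon\le1/2$ and $\Lambda=\min\{k,\log(1/\varepsilon)\}$. There are two uncontrolled systems with observations $\{0,1\}$, each of linear dimension at most $k$, such that*
$$\Delta_L\le\varepsilon\qquad\text{and}\qquad\Delta_{L+s}\ge\frac{e^{cE(\Lambda)}}{128k^2}\,\varepsilon .$$

**Proof** Take $F$ from Lemma 7, and put $\gamma=1-1/L$ and $\delta=\varepsilon/(4k^2)$. The systems $p_+$ and $p_-$ emit zeros for a random time and then ones forever. They are specified by the survival functions $S_\pm(j)=p_\pm(0^j)$, where
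$$S_\pm(0)=1,\qquad S_\pm(j)=\tfrac12\gamma^j\big(1\pm\delta F(j)\big)\quad(j\ge1).$$

We first check that these are valid. Since $\varepsilon e^\Lambda\le1$, we have $|\delta F|\le1/(4k^2)$, so $0<S_\pm(j)\le1$. For $j\ge1$,
$$S_\pm(j)-S_\pm(j+1)=\frac{\gamma^j}{2L}(1\pm\xi_j),\qquad \xi_j=\delta\big(L(F(j)-F(j+1))+F(j+1)\big).$$
Bernstein's inequality $\sup|F'|\le(\pi d/N)\sup|F|$ gives $|\xi_j|\le(\pi d+1)/(4k^2)<1$. Thus both survival functions decrease.

Next we bound the dimension. Each row of either system-dynamics matrix is the same linear function of the conditional survival function. After history $0^i$, that function is $S_\pm(i+j)/S_\pm(i)$. After a history containing a one, it is the indicator of $j=0$. All of these lie in the span of that indicator and the functions $\gamma^jG(j)$, where $G$ is a trigonometric polynomial of degree at most $d$ in $\pi j/N$. So the rows of the two matrices together span at most $2d+2\le k-2$ dimensions.

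By property 2, $|\xi_j|\le\delta(2k^2+1)\le\varepsilon$ for $1\le j<L$. The other possible strings of length $L$ are $1^L$ and $0^L$, whose probabilities have relative perturbation at most $\delta$. Writing $p_0=(p_++p_-)/2$, we therefore have
$$p_\pm(t)=p_0(t)(1\pm\xi_t),\qquad|\xi_t|\le\varepsilon,\qquad\text{for all }t\in\{0,1\}^L.\qquad(13)$$
In particular $\Delta_L\le\varepsilon$. On the other hand, $\gamma^{2L}\ge1/16$ and property 3 give
$$p_+(0^{L+s})-p_-(0^{L+s})=\delta\gamma^{L+s}F(L+s)\ge\frac{e^{cE(\Lambda)}}{128k^2}\,\varepsilon.\qquad(14)$$
This is the required bound on $\Delta_{L+s}$. □

The same example defeats every choice of short core tests.

**Corollary 9** *For $k\ge10$, $L\ge4k$ and $1\le s\le L$, there is a binary uncontrolled system of linear dimension at most $k$ in which every set of core tests of length at most $L$ gives the test $t=0^{L+s}$ a weight vector with*
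$$\|m_t\|_\infty\ge\frac1{128k^3}\exp\Big(\frac{4c}5\big(k^2/L+k\sqrt{s/L}\big)\Big).$$

**Proof** Take $\varepsilon=e^{-k}$ in Theorem 8. Consider the system that emits one fair bit and then behaves as $p_+$ or $p_-$ according to that bit. This adds one row, so its linear dimension is at most $k$.

The predictions for each core test after the two possible first bits differ by at most $\varepsilon$. The predictions for $t$ therefore differ by at most $k\varepsilon\|m_t\|_\infty$. Compare this with (14), and use $E(k)\ge\frac45\big(k^2/L+k\sqrt{s/L}\big)$. □

## 6 OOMs and Learning

So far the state has consisted of single tests, and the error $\varepsilon$ has been given. We now consider richer states and errors that come from sampling. Both parts concern uncontrolled systems.

### 6.1 Interpretable OOMs

An interpretable OOM partitions the tests of one length into *union-tests*, whose predictions form the state. The column of a union-test $U$ is $\mathcal D(U)=\sum_{t\in U}\mathcal D(t)$. We consider minimal OOMs, for which these columns are a basis of $V$. Singh et al. (2004, Theorem 8) showed that interpretable OOMs and uncontrolled linear PSRs describe the same systems. They also obey the same worst-case law.

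**Theorem 10** *For uncontrolled systems, Theorem 5 and Corollary 9 remain true, under their respective hypotheses, with a minimal interpretable OOM on union-tests of length $L$ in place of the core tests.*

**Proof** The proof of Corollary 9 uses only that each state coordinate is the probability of an event within $L$ steps, so it applies unchanged.

For the upper bound, let $r=\dim V$. By Lemma 2 for the policy bodies, the columns of the length-$L$ tests span $V$, and they sum to $\mathbf 1$. Extend $\mathbf 1$ to a basis using $r-1$ of them. These singletons and their complement form a partition with nonzero determinant. Now choose a partition $U_1,\dots,U_r$ of largest absolute determinant.

Let $U\subseteq U_j$, and write $\mathcal D(U)=\sum_ix_i\mathcal D(U_i)$. Moving $U$ from $U_j$ to $U_i$ multiplies the determinant by $1+x_i-x_j$. Hence every $x_i$ lies in $[x_j-2,x_j]$. The row of the empty history gives $p(U)=\sum_ix_ip(U_i)$, so a convex combination of the $x_i$ lies in $[0,1]$. It follows that $|x_i|\le3$.

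Each vertex of $A_L$ is a signed sum of at most $2r$ such columns $\mathcal D(U)$. Thus all points of $A_L$ have coordinates at most $6k$ in absolute value. Every test of length at most $L+s$ has its column in $A_{L+s}$, and Theorem 4 with $\Lambda=Ck$ completes the proof. □

### 6.2 Learning from Short Sequences

Suppose a learner sees the first $L$ observations of $n$ independent runs of an unknown binary uncontrolled system of linear dimension at most $k$. It must estimate the distribution of the first $L+s$ observations. Let $R_n$ be the minimax expected total variation error, with no limit on computation.

**Corollary 11** *Let $k\ge10$, $L\ge4k$, $1\le s\le L$, $n\ge1$ and $\Lambda=\min\{k,\log(2\sqrt n)\}$. Then*
$$\frac{e^{cE(\Lambda)}}{1024k^2\sqrt n}\ \le\ R_n\ \le\ k^Ce^{CE(\Lambda)}\sqrt{\frac{\log L}{n}} .$$

**Proof** Put $\varepsilon=1/(2\sqrt n)$ and take the systems of Theorem 8. By (13), their length-$L$ distributions have Hellinger affinity at least $\sqrt{1-\varepsilon^2}$. The two distributions of the whole sample are therefore within
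$$\sqrt{1-(1-\varepsilon^2)^n}\le1/2$$
in total variation. Le Cam's two-point bound gives $R_n\ge\Delta_{L+s}/4$, which is the lower bound.

For the upper bound we use two standard results. First, consider a class of distributions for which the sets $\{t:p(t)>p'(t)\}$, over pairs in the class, have VC dimension at most $\nu$, where $\nu\ge1$. If the sampled distribution belongs to the class, the minimum-distance estimate is a member of the class with expected error at most $C\sqrt{\nu/n}$ (Devroye & Lugosi, 2001). Second, if membership in a set is decided by the sign of a polynomial of degree at most $m$ in $q$ real parameters, the VC dimension is $O(q\log2m)$ (Goldberg & Jerrum, 1995).

Here $p(t)$ is the product of an initial vector, $L$ of the $k\times k$ operators, and a final vector. Thus $q=O(k^2)$ and $m=L+2$. We obtain an estimated system of linear dimension at most $k$ whose distance from the truth satisfies
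$$\mathbb E\,\Delta_L\le Ck\sqrt{(\log L)/n}.$$
Apply Theorem 6 with accuracy $\max\{\varepsilon,\Delta_L\}$. Since $E$ is nondecreasing, this gives $\Delta_{L+s}\le k^Ce^{CE(\Lambda)}(\varepsilon+\Delta_L)$. The same inequality is trivial when $\Delta_L>1/2$. Taking expectations proves the claim. □

For example, let $L\ge k^2$, $s=\lfloor L/k\rfloor$ and $n\le e^k$, so that the learner looks a fraction $1/k$ beyond its data. Then $R_n=n^{-1/2}e^{\Theta(\sqrt{\log n})}$, up to factors polynomial in $k$ and $\log L$.

## 7 Conclusion and Future Work

We have shown that linear dimension alone controls the stability of extrapolation from horizon $L\ge4k$ to any horizon up to $2L$. In this range we determined the worst-case magnification of an error and the worst-case size of the prediction weights, up to constants in the exponent and factors polynomial in $k$. At this precision, noncommuting operators and adaptive policies are no worse than a single oscillating clock.

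Two questions remain. Our constants are far apart, and we do not know whether Chebyshev polynomials give the exact leading constant. Also, our example has small linear dimension but need not have a small hidden-state model. We do not know whether the nonnegative parameters of a $k$-state POMDP force a smaller exponent when $\varepsilon$ is not exponentially small in $k$.
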